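# The Cost of Hidden Time Labels in Linear Gaussian SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A pooled snapshot law is the distribution of a process observed once, at an unrecorded random time. Consider linear stochastic differential equations (SDEs) in dimension $d$ with nondegenerate Gaussian initial law and positive definite diffusion. Zhao proved that uniform pooling identifies almost every parameter locally, and left global identifiability open. We show that, at every parameter, pooled moments of degree at most $8d+33$ under uniform sampling determine all the snapshots, even if the initial law is unknown. If the initial law is known, the full pooled law determines them for any known sampling law with full support on the observation window. We then give three obstructions to further improvement. First, at distance $\varepsilon$ from equilibrium, drifts that order $\varepsilon^{-2}$ labelled observations distinguish can require order $\varepsilon^{-6}$ pooled observations. Second, there are continuous sampling densities arbitrarily close to uniform for which, in the plane, no moment degree and no such exponent works for all parameters. Third, for $d\ge2$, an arbitrarily small non-Gaussian perturbation of the initial law can give one pooled law to a continuum of systems that labelled snapshots identify.

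## 1 Introduction

Destructive assays measure each individual once, and often do not record how far it has progressed along the process under study. The data are then draws from a time average of population laws. Zhao [11] proposed fitting dynamics directly to this pooled law. For linear Gaussian SDEs under uniform sampling, [11, Theorem 2.5] gives local identifiability, outside a null set, from moments of degree at most $4d-1$. The global statement [11, Proposition 2.6] assumes that the pooled law determines its mixing measure. That assumption is left open even for Gaussian snapshots.

Pooled data can never determine more than labelled snapshots do. We ask whether they determine as much, and at what price.

**Related work** Three lines of work are closest to ours.

*Dynamics from snapshots.* Guan et al. [5] prove generic identifiability of linear SDEs from labelled marginals and describe the symmetries that obstruct it. Like them, we compare two systems through the difference of their generators. Huang and Schneider [6] fit linear systems to unordered data. Belomestny and Schoenmakers [2] recover the law of a hidden time when the process is known.

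*Continuous Gaussian mixtures.* Location–scale mixtures are not identifiable in general [7]. Bruni and Koch [4] studied mixtures along curves through their tails. Nguyen and Nguyen [8] give a counterexample to the general claim in [4], and characterize the identifiable compact supports for univariate mixtures using heat potentials. Thus lying on a smooth curve is not enough. We use a complex matrix version of the Möbius invariance noted in [8]. Our passage from analytic regularity to vanishing at the edge of a support follows the strategy of Boman and Quinto [3].

*Moment-matching lower bounds.* In multireference alignment, the first informative moment governs the sample size for weak signals [1, 9]. We borrow this principle. Our contribution is to construct linear SDEs whose moments match.

**Contributions** Except where stated, diffusions are positive definite and initial laws are nondegenerate Gaussians.

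(i) Under uniform sampling, moments of degree at most $8d+33$ determine the initial law and every later snapshot, with no exceptional parameters (Theorem 2.1).

(ii) With a known initial law, the mixture-identifiability assumption of [11] holds for every linear system and every sampling law of full support, even an unknown one (Theorem 2.2).

(iii) Near equilibrium, hiding the labels can cube the required sample size (Theorem 3.1). For some nearly uniform sampling laws, the loss exceeds any fixed power and no bound on the moment degree exists (Theorem 3.2).

(iv) For $d\ge2$, the equivalence of pooled and labelled identifiability fails for some nearly Gaussian initial laws (Proposition 3.4).

## 2 Pooled snapshot laws and identifiability at every parameter

### 2.1 Observation model

We choose the time unit so that the observation window is $[0,1]$, and consider

$$dX_t=(AX_t+b)\,dt+D^{1/2}dW_t,\qquad X_0\sim\mathcal N(m_0,C_0),\quad C_0\succ0. \tag{2.1}$$

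The parameter $\theta=(A,b,D)$ lies in $\Theta_d=\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb S^d_{++}$. The snapshot at time $t$ is $\mathcal N(m_t,C_t)$, where

$$\dot m_t=Am_t+b,\qquad \dot C_t=AC_t+C_tA^\top+D. \tag{2.2}$$

Write $\Phi(t)=(m_t,C_t)$. For a sampling time $T\sim\nu$ independent of $X$, the pooled law and the occupation measure are

$$G_\nu(\theta)=\int\mathcal N(m_t,C_t)\,\nu(dt),\qquad \Gamma=\Phi_\#\nu .$$

A pooled observation is a copy of $X_T$, and a labelled observation is a copy of $(T,X_T)$. Tildes refer to a second system of the same form.

### 2.2 Uniform sampling

**Theorem 2.1** (Finitely many moments determine all snapshots). *Let $\theta,\tilde\theta\in\Theta_d$ have possibly different nondegenerate Gaussian initial laws, and let $T\sim U(0,1)$. If their pooled moments of total degree at most $8d+33$ agree, then $\Phi(t)=\tilde\Phi(t)$ for all $t$.*

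In particular, the initial law is not needed to fix the direction of time.

**Idea of the proof** Applying the generator to the pooled law leaves only the two endpoint snapshots. If two generators share a pooled law, all their iterated commutators also produce only endpoint terms. Any disagreement between the systems makes the polynomial degrees of these terms grow. This is impossible because the commutators lie in a finite-dimensional Lie algebra. Restricting to a line makes the degree bound linear in $d$ (Appendix A.2).

### 2.3 General sampling laws

**Theorem 2.2** (Mixture identifiability). *Let $\theta,\tilde\theta\in\Theta_d$ have the same nondegenerate Gaussian initial law. Let $\nu,\tilde\nu$ be probability measures with support $[0,1]$. If $G_\nu(\theta)=G_{\tilde\nu}(\tilde\theta)$, then $\Gamma=\tilde\Gamma$. If also $\nu=\tilde\nu$, then $\Phi=\tilde\Phi$.*

The sampling laws need not have densities, and there is no rank condition on the dynamics.

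**Idea of the proof** A complex Gaussian average of the moment generating function isolates one covariance from the rest of the mixture. If both curves initially lose variance in some direction, positivity forces them to coincide. If both covariances increase, we argue backwards from the final time. In the remaining case, one covariance curve would have to continue the other analytically, leaving an endpoint whose contribution nothing can cancel (Appendices A.3–A.4).

Let $\mathcal V_\theta$ be the linear space of triples $(B,c,H)$, with $H$ symmetric, such that

$$Bm_t+c=0,\qquad BC_t+C_tB^\top+H=0\qquad\text{for all }t.$$

Call $v$ *cyclic* for $A$ if $v,Av,\dots,A^{d-1}v$ span $\mathbb R^d$.

**Corollary 2.3.** *Fix a nondegenerate Gaussian initial law, and consider sampling laws with support $[0,1]$.*

*(a) For every $\theta\in\Theta_d$, the set $\{\tilde\theta:G_\nu(\tilde\theta)=G_\nu(\theta)\}$ equals $(\theta+\mathcal V_\theta)\cap\Theta_d$. Hence local and global identifiability are both equivalent to $\mathcal V_\theta=\{0\}$. This holds whenever $Am_0+b$ is cyclic for $A$.*

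*(b) For almost every $\theta$, the equality $G_\nu(\theta)=G_{\tilde\nu}(\tilde\theta)$ implies both $\theta=\tilde\theta$ and $\nu=\tilde\nu$.*

## 3 Lower bounds and examples

For two given systems, let $N_{\rm pool}$ be the least number of independent pooled observations with which some test distinguishes them with both error probabilities at most $1/3$. Define $N_{\rm lab}$ in the same way for labelled observations. Asymptotic statements refer to $\varepsilon\to0$ with everything else fixed.

### 3.1 A cubic cost near equilibrium

**Theorem 3.1.** *Let $\nu$ have support $[0,1]$ and let $X_0\sim\mathcal N(0,I)$. Let $A\ne\tilde A$ have negative definite symmetric parts, and let $b$ be cyclic for $A$. There are a vector $\tilde b$ and a symmetric matrix $S$ such that the systems*

$$\theta_\varepsilon=(A,\ \varepsilon b,\ -A-A^\top),\qquad \tilde\theta_\varepsilon=(\tilde A,\ \varepsilon\tilde b,\ \varepsilon^2S-\tilde A-\tilde A^\top)$$

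*satisfy $N_{\rm lab}\asymp\varepsilon^{-2}$ and $N_{\rm pool}\gtrsim\varepsilon^{-6}$. For uniform $\nu$ and almost every such $(A,\tilde A,b)$, the pair constructed has $N_{\rm pool}\asymp\varepsilon^{-6}$.*

The system $\theta_\varepsilon$ starts at distance of order $\varepsilon$ from equilibrium, and is globally identifiable by Corollary 2.3. The competing drift $\tilde A$ need not be close to $A$. The bound applies to every procedure, including the population-matching estimator of [11].

**Idea of the proof** We choose $\tilde b$ to match the pooled mean. A diffusion change of size $\varepsilon^2$ then matches the pooled covariance (Appendix B.2).

### 3.2 Nearly uniform sampling

Let $J$ be the rotation of the plane by a right angle.

**Theorem 3.2.** *For every $\eta\in(0,1)$ there are a continuous sampling density $f$ on $[0,1]$, with $|f-1|\le\eta$, and frequencies $\omega_k>0$ with the following property. For every $k\ge1$ and $\varepsilon>0$, the two damped rotations*

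$$dX_t=(-I\pm\omega_kJ)X_t\,dt+\sqrt2\,dW_t,\qquad X_0\sim\mathcal N(\varepsilon e_1,I),$$

*have the same pooled moments through degree $k$. They satisfy $N_{\rm lab}\asymp\varepsilon^{-2}$ and $N_{\rm pool}\gtrsim\varepsilon^{-2k-2}$.*

**Idea of the proof** Moments through degree $k$ detect the direction of rotation only through finitely many oscillatory integrals of $f$. At high frequency, a small change in $f$ cancels all of them exactly (Appendix B.3).

**Remark 3.3** (The role of uniform sampling). Both rotations are identified by their full pooled laws, by Corollary 2.3. Under exactly uniform sampling, Theorem 2.1 and Lemma B.1 give $N_{\rm pool}=O(\varepsilon^{-16d-66})$ for all pairs in Theorems 3.1 and 3.2. An arbitrarily small change in the sampling density therefore makes a bounded exponent unbounded.

### 3.3 Nearly Gaussian initial laws

**Proposition 3.4.** *Let $d\ge2$, $0<\eta<1/d$ and $T\sim U(0,1)$. Let the initial law have density $1+\eta(|x|^2-d)$ with respect to $\mathcal N(0,I)$. Then the pooled law is constant on a submanifold of $\Theta_d$ of dimension $d(d-1)/2$, parametrized by the antisymmetric part of $A$. Every point of this submanifold has a nonrecurrent snapshot curve and is determined within $\Theta_d$ by its labelled snapshots.*

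The proof is in Appendix B.4.

**Remark 3.5** (Positive diffusion). If $D=0$ is allowed, uniform pooling cannot distinguish a full clockwise turn from a full counterclockwise turn. Two disjoint analytic curves can even give the same mixture. Rotate $\mathcal N(0,\operatorname{diag}(2,1))$ rigidly through a half turn and sample uniformly. The variance along a unit vector is $1+\cos^2(\pi T-\phi)$, and the squared cosine has the arcsine law. The pooled law therefore equals that of Brownian motion started from $\mathcal N(0,I)$ and sampled at an arcsine time.

## 4 Discussion

Under the hypotheses of Section 2, hidden time labels cost samples but not identifiability. Section 3 shows that the sample cost can be large, that the moment bound is sensitive to the sampling law, and that the Gaussian assumption cannot simply be dropped.

We do not claim that $8d+33$ is optimal, and we do not know whether a degree independent of $d$ works at every parameter. Our results do not cover finite sampling grids, or the case where the initial law and the sampling law are both unknown.

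## A Proofs for Section 2

### A.1 Nonrecurrence

Solutions of (2.2) are analytic on $\mathbb R$. Since $\dot C_t=e^{At}\dot C_0e^{A^\top t}$, the rank and signature of $\dot C_t$ are constant. Call $A$ *stable* if its eigenvalues have negative real parts. In that case (2.2) has exactly one equilibrium $(m_\infty,C_\infty)$.

**Lemma A.1.** *Let $\theta\in\Theta_d$ and $C_0\succ0$. If $C$ is bounded on $\mathbb R$, then $A$ is stable and $C$ is constant. Each of $C$ and $\Phi$ is either constant or an injective immersion.*

*Proof.* Suppose $C$ is bounded. Average (2.2) over $[0,\tau]$ and let $\tau\to\infty$ along a subsequence. This gives $\bar C\succeq0$ with $A\bar C+\bar CA^\top=-D$. If $A^\top v=\lambda v$ with $v\ne0$, then $2\operatorname{Re}\lambda\;v^*\bar Cv=-v^*Dv<0$. So $A$ is stable, and

$$C_0-C_\infty=e^{At}(C_{-t}-C_\infty)e^{A^\top t}\longrightarrow0\qquad(t\to\infty).$$

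Thus $C$ is constant. In the same way, $m$ is then constant if it is bounded. A solution of an autonomous equation that is not an injective immersion is periodic or constant, and hence bounded. □

### A.2 Commutators and endpoint terms

Let $E_t(\xi)=\exp(m_t\cdot\xi+\frac12\xi^\top C_t\xi)$, and let $M=\int_0^1E_t\,dt$ be the pooled moment generating function. Let $\mathfrak g$ be the space of operators

$$Z=(B^\top\xi)\cdot\nabla+c\cdot\xi+\tfrac12\xi^\top H\xi,\qquad H=H^\top .$$

It is closed under commutators, and

$$ZE_t=\big[(Bm_t+c)\cdot\xi+\tfrac12\xi^\top(BC_t+C_tB^\top+H)\xi\big]E_t. \tag{A.1}$$

Let $L,\tilde L\in\mathfrak g$ correspond to $\theta,\tilde\theta$, so that $\partial_tE_t=LE_t$.

Write $\equiv$ for equality of Taylor coefficients through degree $8d+33$. Every element of $\mathfrak g$ preserves this relation. Under the hypothesis of Theorem 2.1,

$$LM=E_1-E_0,\qquad \tilde LM\equiv\tilde E_1-\tilde E_0. \tag{A.2}$$

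An *endpoint term* is a sum $\sum P_EE$ over the distinct members $E$ of $\{E_0,E_1,\tilde E_0,\tilde E_1\}$, with polynomial coefficients $P_E$. Its degree is $\max_E\deg P_E$. An element of $\mathfrak g$ acts on each summand separately and raises the degree by at most two.

**Lemma A.2.** *Let $q_1,\dots,q_\ell$, with $1\le\ell\le4$, be distinct real polynomials in one variable, of degree at most two, that vanish at zero. Let $P_1,\dots,P_\ell$ be nonzero polynomials of degree at most $n$. Then $h=\sum_jP_je^{q_j}$ vanishes at zero to order at most $4n+9$.*

*Proof.* The summands have different growth rates at $+\infty$, so they are linearly independent. As they are analytic, their Wronskian is not identically zero. It equals $e^{\sum q_j}$ times a polynomial of degree at most $\ell n+\binom\ell2$. Replacing one column by the sum of all columns shows that it vanishes to order at least $\operatorname{ord}h-\ell+1$. Hence $\operatorname{ord}h\le\ell n+\binom\ell2+\ell-1$. □

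**Lemma A.3.** *Suppose $E_0\ne E_1$, and let $i\in\{0,1\}$. Let $Y\in\mathfrak g$ satisfy $YM\equiv y$, where $y$ is an endpoint term of degree at most two whose $E_i$-coefficient is zero. Then $YE_i=0$.*

*Proof.* Define

$$Z_0=L,\quad Z_{n+1}=[Y,Z_n],\qquad z_0=E_1-E_0,\quad z_{n+1}=Yz_n-Z_ny.$$

By induction, $Z_nM\equiv z_n$, and $z_n$ is an endpoint term of degree at most $2n+2$. Its $E_i$-coefficient is $\pm Q_n$, where $Q_n=E_i^{-1}Y^nE_i$.

Suppose $Q_1\ne0$. By (A.1), its top homogeneous part $r$ has degree one or two. The derivative part of $Y$ does not raise degrees, so $Q_n$ has top part $r^n$. Choose $\xi$ such that $r(\xi)\ne0$ and distinct endpoint functions remain distinct on the line $\mathbb R\xi$. The polynomials $s\mapsto Q_n(s\xi)$ then have distinct degrees.

On this line, $ZM$ depends on $Z$ only through the vector $(B^\top\xi,\ c\cdot\xi,\ \xi^\top H\xi)\in\mathbb R^{d+2}$, and it does so linearly. So some nontrivial combination $\sum_{n=0}^{d+2}a_nZ_nM$ vanishes on the line. Consequently $h(s)=\sum_na_nz_n(s\xi)$ vanishes to order at least $8d+34$.

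The $E_i$-coefficient of $h$ is nonzero, and all its coefficients have degree at most $2d+6$. Lemma A.2 bounds the order by $4(2d+6)+9=8d+33$, a contradiction. □

*Proof of Theorem 2.1.* If both curves are constant, the first two moments suffice. Otherwise we may assume that $\Phi$ is not constant. Then $E_0\ne E_1$ by Lemma A.1.

**Step 1: the endpoints agree as a set.** Suppose that the $E_i$-coefficient of $\tilde E_1-\tilde E_0$ is zero for some $i$. Lemma A.3 gives $\tilde LE_i=0$. So $\Phi(i)$ is an equilibrium of $\tilde\theta$, and $\tilde A$ is stable by Lemma A.1. Next,

$$[\tilde L,L]M\equiv\tilde L(E_1-E_0)-L(\tilde E_1-\tilde E_0).$$

The right side has degree at most two and zero $E_i$-coefficient. Lemma A.3 therefore gives $\tilde LLE_i=0$. Since $\tilde LE_i=0$, this reads

$$\tilde A\dot m_i=0,\qquad \tilde A\dot C_i+\dot C_i\tilde A^\top=0.$$

Stability forces $\dot\Phi(i)=0$, contrary to Lemma A.1. Hence $\tilde E_1-\tilde E_0=\pm(E_1-E_0)$.

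**Step 2: an operator that annihilates the moments annihilates every snapshot.** Let $\mathfrak k=\{Y\in\mathfrak g:YM\equiv0\}$. For $Y\in\mathfrak k$, Lemma A.3 gives $YE_0=YE_1=0$. Thus $[Y,L]M\equiv Y(E_1-E_0)=0$, so $[Y,L]\in\mathfrak k$. The identity

$$YL^{n+1}E_0=[Y,L]L^nE_0+LYL^nE_0$$

shows by induction that $YL^nE_0=0$ for all $n$ and all $Y\in\mathfrak k$. By analyticity in $t$, $YE_t=0$ for all $t$.

**Step 3: the direction of time.** If the sign in Step 1 is negative, then $L+\tilde L\in\mathfrak k$. Every $\Phi(t)$ is then an equilibrium of $\theta+\tilde\theta\in\Theta_d$. By Lemma A.1 such an equilibrium is unique, a contradiction. So $\tilde E_0=E_0$ and $L-\tilde L\in\mathfrak k$. By (A.1), $\Phi$ solves the same initial value problem as $\tilde\Phi$. □

### A.3 Local analysis of a vanishing mixture

Assume that $\nu,\tilde\nu$ are finite positive measures with support $[0,1]$, and that $\int E_t\,d\nu=\int\tilde E_t\,d\tilde\nu$. Let $\sigma$ be the signed measure on two disjoint copies of $[0,1]$ that equals $\nu$ on the first and $-\tilde\nu$ on the second. In integrals against $\sigma$, the pair $(m,C)$ means $\Phi$ on the first copy and $\tilde\Phi$ on the second.

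**Isolating one covariance** Fix a base point $(m_*,C_*)$ and a vector $\xi\in\mathbb R^d$. Put $a=m-m_*$, $\Delta=C-C_*$ and $R=(I-\beta\Delta)^{-1}$. Here $\beta$ is complex with $|\beta|\le\beta_0$, where $\beta_0>0$ satisfies $\beta_0\max\|\Delta\|\le\frac12$. Define

$$\alpha=(\det R)^{1/2}e^{\beta a^\top Ra/2},\qquad \mu=a^\top R\xi,\qquad w=\tfrac12\xi^\top\Delta R\xi .$$

Then, for all $s\in\mathbb C$,

$$\int\alpha\,e^{s\mu+s^2w}\,d\sigma=0,\qquad \operatorname{Im}w=\tfrac12(\operatorname{Im}\beta)\,|\Delta R\xi|^2. \tag{A.3}$$

For the first identity, evaluate $\int e^{a\cdot\zeta+\zeta^\top\Delta\zeta/2}d\sigma=0$ at $\zeta=s\xi+\sqrt\beta\,Z$, with $\beta>0$. Average over a standard normal $Z$, and continue analytically in $\beta$. The second identity follows by diagonalizing $\Delta$.

**A Cauchy-type transform** For $\zeta\ne0$ let

$$K(y,\zeta)=\sum_{n\ge0}\frac{n!}{(2n+1)!}\frac{y^{2n+1}}{\zeta^{n+1}}.$$

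Termwise calculation gives $\partial_\zeta K=-\partial_y^2K$ and

$$K(y,\zeta)=2\int_0^\infty e^{-\zeta s^2}\sinh(ys)\,ds\qquad(\operatorname{Re}\zeta>0). \tag{A.4}$$

Set $F(x,z)=\int\alpha\,K(\mu-x,z-w)\,d\sigma$. By (A.3) and (A.4), $F$ vanishes for large $\operatorname{Re}z$. By analytic continuation it vanishes for $\operatorname{Im}z<0$ when $\operatorname{Im}\beta>0$, and for all nonreal $z$ when $\beta=0$.

If $\varphi$ is holomorphic near zero, the series shows that

$$K(\varphi(v)-\varphi(z),z-v)\quad\text{and}\quad(\partial_yK)(\varphi(v)-\varphi(z),z-v)-\frac1{z-v} \tag{A.5}$$

are holomorphic near $(v,z)=(0,0)$.

Call a symmetric matrix $P$ *exceptional* for a nonconstant covariance curve $C$ if $\operatorname{rank}\dot C\ge2$ and $\operatorname{rank}(C_t-P)\le1$ for all $t$.

**Lemma A.4.** *No point of $C$ is exceptional for $C$. If $P$ is not exceptional, then almost every $\xi$ satisfies $(C_t-P)\xi\ne0$ for all $t\in[0,1]$ with $C_t\ne P$.*

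*Proof.* The first claim holds because $(C_t-C_{t_0})/(t-t_0)\to\dot C_{t_0}$.

By analyticity, $C_t-P$ has its maximal rank at all but finitely many $t\in[0,1]$. If that rank is at least two, the kernels of the nonzero matrices $C_t-P$ sweep out a null set.

Otherwise $\operatorname{rank}\dot C=1$, and $C_t-P=\pm u_tu_t^\top$ on some interval, with $u_t\neq0$ analytic. The derivative has rank one only if $\dot u_t$ is parallel to $u_t$. So the direction of $u_t$ is constant. By analyticity, all nonzero matrices $C_t-P$ have the same hyperplane as kernel. □

**Lemma A.5.** *Let $C$ be nonconstant and $t_0\in[0,1]$. Suppose that almost every $\xi$ satisfies $(\tilde C_t-C_{t_0})\xi\ne0$ for all $t\in[0,1]$. Then $\nu$, extended by zero to $\mathbb R$, has a real-analytic density near $t_0$. In particular, $t_0\ne1$.*

*Proof.* Take the base point $\Phi(t_0)$ and $\operatorname{Im}\beta>0$. By Lemma A.4, choose $\xi$ with $\xi^\top\dot C_{t_0}\xi\ne0$ and with $\Delta\xi\ne0$ at every other time on both copies. Then $w$ is a holomorphic coordinate near $t_0$, with $w(t_0)=0$ and $w'(t_0)$ real.

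Outside a small interval $I_0$ around $t_0$, $\operatorname{Im}w$ is bounded below by a positive constant. Those times contribute to $F$ a function holomorphic near $z=0$.

Substitute $x=\mu(\tau)$ and $z=w(\tau)$ in $\partial_xF=0$, and apply (A.5) with $\varphi=\mu\circ w^{-1}$. Where $\operatorname{Im}w(\tau)<0$, the integral

$$\int_{I_0}\frac{\alpha(t)\,\nu(dt)}{w(\tau)-w(t)}$$

agrees with a function holomorphic near $t_0$. Its kernel differs from $\alpha(\tau)/[w'(\tau)(\tau-t)]$ by a holomorphic function. Hence $\int_{I_0}\nu(dt)/(\tau-t)$ extends holomorphically across $t_0$ from one half-plane. Since $\nu$ is real, it also extends from the other. Stieltjes inversion gives an analytic density.

If $t_0=1$, this density vanishes to the right of $1$ and hence near $1$. That contradicts full support. □

**Lemma A.6.** *Let $\varphi_1,\varphi_2$ be real-analytic near $[-\delta,0]$ and vanish at zero. Let $\lambda_1,\lambda_2$ be finite positive measures with support $[-\delta,0]$. Suppose that, for some $c>0$,*

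$$\int e^{s\varphi_1(v)+s^2v}d\lambda_1-\int e^{s\varphi_2(v)+s^2v}d\lambda_2=O(e^{-cs^2})\qquad(s\to\pm\infty).$$

*Then $\varphi_1=\varphi_2$ and $\lambda_1=\lambda_2$ near zero.*

*Proof.* Shrinking $\delta$ preserves the hypothesis, with a smaller $c$. By (A.4), the function

$$F_0(x,z)=\int K(\varphi_1(v)-x,z-v)\,d\lambda_1-\int K(\varphi_2(v)-x,z-v)\,d\lambda_2$$

extends holomorphically from $\operatorname{Re}z>0$ to $\operatorname{Re}z>-c$. Put $x=\varphi_1(z)$. The first integral is then holomorphic near zero by (A.5), so the second extends holomorphically there too.

Suppose that $g=\varphi_2-\varphi_1$ is not identically zero. We may assume that it has a fixed nonzero sign on $[-\delta,0)$. With $\zeta=z-v$, write

$$\varphi_2(v)-\varphi_1(z)=g(v)+\zeta\kappa_v(\zeta).$$

Here $|\kappa_v|\le\kappa_0$ on $|\zeta|\le\varrho$, with $\kappa_0$ and $\varrho\le1$ independent of small $\delta$. The Laurent coefficient of $\zeta^{-j-1}$ in $K(g+\zeta\kappa_v,\zeta)$ is

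$$c_j(v)=\sum_{i\ge0}\sum_{l=0}^i\frac{(j+i)!}{l!\,(2j+2i+1-l)!}\;g^{2j+2i+1-l}\,[\zeta^{i-l}]\kappa_v^l .$$

The term $i=0$ is $j!\,g^{2j+1}/(2j+1)!$. For the other terms we use

$$\frac{(j+i)!}{(2j+2i+1-l)!}\le\frac{j!}{(2j+1)!},\qquad \big|[\zeta^{i-l}]\kappa_v^l\big|\le\kappa_0^l\varrho^{\,l-i}.$$

When $|g|\le\varrho$, their total size relative to the term $i=0$ is at most $e^{\kappa_0}\sum_{i\ge1}|g|^i$. For small $\delta$ this is below $1/2$, uniformly in $j$. So every $c_j(v)$ has the sign of $g(v)$.

Take also $\delta<\varrho/4$. The regular part of the Laurent series is uniformly bounded on $|\zeta|\le\varrho/2$, so it contributes a holomorphic function of $z$. Therefore

$$P(z)=\int\sum_{j\ge0}\frac{|c_j(v)|}{(z-v)^{j+1}}\,d\lambda_2$$

extends from $z>0$ to a disc about zero. All terms of its $n$th derivative have the same sign. Cauchy's estimate and the limit $z\downarrow0$ give

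$$\int_{v<0}|c_0(v)|\,|v|^{-n-1}d\lambda_2=O(r^{-n})$$

for some $r>0$. Thus $\lambda_2((-r,0))=0$, a contradiction.

Hence $\varphi_1=\varphi_2$. Applying (A.5) to $(\partial_xF_0)(\varphi_1(z),z)$ shows that the Cauchy transform of $\lambda_1-\lambda_2$ extends from $z>0$ to a disc. The slit disc is connected, so the transform has no jump or pole there. Thus $\lambda_1=\lambda_2$ near zero. □

We next use the two-constants theorem [10]. Suppose a function is holomorphic on a bounded domain, continuous on its closure, bounded by $M_1$, and bounded by $M_0\le M_1$ on a boundary arc. Then it is bounded at $z$ by $M_0^{\omega}M_1^{1-\omega}$, where $\omega>0$ is the harmonic measure of the arc seen from $z$.

**Lemma A.7.** *Suppose that $\Phi(0)=\tilde\Phi(0)$, and that $\xi^\top\dot C_0\xi<0$ and $\xi^\top\dot{\tilde C}_0\xi<0$ for some $\xi$. Then there is an analytic germ $h$ with $h(0)=0<h'(0)$ such that, for small $t\ge0$,*

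$$\Phi(t)=\tilde\Phi(h(t)),\qquad \nu([0,t])=\tilde\nu([0,h(t)]).$$

*Proof.* Take the base point $\Phi(0)$. By Lemma A.4, a set of $\xi$ of positive measure satisfies both inequalities and has $\Delta\xi\ne0$ at all positive times. Fix such a $\xi$.

Let $\Lambda(s,\beta)$ be the part of the integral in (A.3) that comes from times at most $\delta$ on both copies. On the first copy $w=\frac t2\xi^\top\dot C_0\xi+O(t^2)$, uniformly in $\beta$, and similarly on the second. So for small $\delta$ we have $|\arg(-w)|\le\pi/4$ at these times.

Let $\beta$ range over a closed disc $\mathbb D$ inside $\{|\beta|<\beta_0,\ \operatorname{Im}\beta>0\}$. Then $\operatorname{Im}w\ge0$, and so

$$|\Lambda(\pm s,\beta)|\le e^{O(1+|s|)}\qquad\text{for }-\pi/8\le\arg s\le\pi/4.$$

At times beyond $\delta$, $\operatorname{Im}w$ is bounded below by a positive constant. Thus (A.3) gives $\Lambda(\pm s,\beta)=O(e^{-c|s|^2})$ on the ray $\arg s=\pi/4$.

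Apply the two-constants theorem on the part of the sector with $r/2<|s|<2r$. The harmonic measure at $s=r$ does not depend on $r$. This gives the same decay for real $s$, with a smaller $c$, uniformly in $\beta\in\mathbb D$.

For real $s$, the bound $e^{O(1+|s|)}$ holds for all $|\beta|\le\beta_0$. A second application, on $\{|\beta|<\beta_0\}\setminus\mathbb D$, gives $\Lambda(s,0)=O(e^{-cs^2})$ for some $c>0$.

At $\beta=0$ we have $\alpha=1$, and $\mu$ and $w$ are real. Write $\tilde\mu,\tilde w$ for their values on the second copy. Lemma A.6 applies in the coordinate $v=w$. It shows that $h=\tilde w^{-1}\circ w$ satisfies $\mu=\tilde\mu\circ h$ and $\nu([0,t])=\tilde\nu([0,h(t)])$.

The distribution function of $\tilde\nu$ is strictly increasing, so the germ $h$ does not depend on $\xi$. Varying $\xi$ gives $\Phi=\tilde\Phi\circ h$. □

These lemmas remain valid on subintervals and after reversing time. Of the dynamics they use only analyticity, injectivity and the constant rank of $\dot C$.

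### A.4 Proof of Theorem 2.2

**Case 1: a covariance curve is constant.** If both are constant, divide the generating functions by $e^{\xi^\top C_0\xi/2}$. The two laws of the snapshot mean then agree, so $\Gamma=\tilde\Gamma$. If only $\tilde C$ is constant, then $\tilde C_t=C_0\ne C_1$, and Lemma A.5 at $t_0=1$ gives a contradiction. From now on both curves are nonconstant.

**Case 2: $\dot C_0$ and $\dot{\tilde C}_0$ have a common negative direction.** Consider the pairs $(t,u)\in[0,1]^2$ such that

$$\Phi([0,t])=\tilde\Phi([0,u]),\qquad \Phi_\#(\nu|_{[0,t)})=\tilde\Phi_\#(\tilde\nu|_{[0,u)}).$$

By injectivity, $u$ increases with $t$. Monotone limits give a largest pair $(t_*,u_*)$, and Lemma A.7 shows that $t_*,u_*>0$. At this pair the curves meet with positively proportional velocities. The restrictions to $[t_*,1]$ and $[u_*,1]$ still have equal mixtures.

Suppose $t_*,u_*<1$. The matrix $\dot C_{t_*}$ has the signature of $\dot C_0$, so Lemma A.7 extends the pair, a contradiction. If exactly one of $t_*,u_*$ equals $1$, one remainder is concentrated at the meeting point. Lemma A.5 at the far end of the other remainder then gives a contradiction, as in Case 1.

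So $t_*=u_*=1$. The remaining atoms have equal mass, and $\Gamma=\tilde\Gamma$.

**Case 3: both $\dot C_0$ and $\dot{\tilde C}_0$ are positive semidefinite.** For almost every $\xi$, both projected variances are strictly increasing. Let $M=\int E_t\,d\nu$. As $s\to\infty$, all but a vanishing fraction of $M(\pm s\xi)$ comes from any fixed neighborhood of $t=1$. Hence

$$\frac{2\log M(s\xi)}{s^2}\to\xi^\top C_1\xi,\qquad \frac1{2s}\log\frac{M(s\xi)}{M(-s\xi)}\to m_1\cdot\xi .$$

Thus $\Phi(1)=\tilde\Phi(1)$, and Case 2 applies with time reversed.

**Case 4: all other configurations.** After possibly exchanging the systems, there is a nonempty open set $\Omega$ on which $\xi^\top\dot C_0\xi>0>\xi^\top\dot{\tilde C}_0\xi$. We derive a contradiction in four steps.

*(a) The curves $C(\mathbb R)$ and $\tilde C(\mathbb R)$ share no arc.* Suppose they do. The affine vector fields on symmetric matrices that are tangent to this arc form a Lie algebra, which contains both covariance equations. Under the corresponding connected Lie group, the orbit of a point of the arc is a connected, injectively immersed one-dimensional manifold containing both curves. By Lemma A.1 this orbit is unbounded, so it is diffeomorphic to $\mathbb R$.

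The two curves leave $C_0$ in opposite directions along the orbit. Therefore $C_1\notin\tilde C([0,1])$. Near $t=0$ the curves are reparametrizations of each other. So if $C_1$ were exceptional for $\tilde C$, it would be exceptional for $C$, which Lemma A.4 excludes. Lemma A.5 at $t_0=1$ now gives a contradiction.

*(b) Both sampling laws have analytic densities off a finite set.* By (a), the compact analytic arcs $C([0,1])$ and $\tilde C([0,1])$ meet finitely often.

Only finitely many $C_t$, $t\in[0,1]$, are exceptional for $\tilde C$. Indeed, if $\operatorname{rank}\dot{\tilde C}\ge2$, choose $u$ with $\operatorname{rank}(\tilde C_u-C_0)\ge2$. By analyticity, $\operatorname{rank}(\tilde C_u-C_t)\ge2$ for all but finitely many such $t$.

Lemmas A.4 and A.5 give the claim for $\nu$. The argument for $\tilde\nu$ is symmetric.

*(c) The two initial branches join analytically.* Take the base point $\Phi(0)$ and $\beta=0$. Where $\Delta\xi\ne0$, the $\xi$-gradient of $w$ is nonzero. By Lemma A.4 and Sard's theorem, for almost every $\xi\in\Omega$ all zeros of $w$ are simple. We may also assume that the zeros at positive times avoid $t=1$ and the finite set in (b).

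Near each zero at a positive time the density is analytic, so the path of integration in $F$ can be moved off the real axis. That contribution therefore extends holomorphically across $z=0$ from either half-plane. Now $F=0$ for nonreal $z$. So the contribution of the two initial intervals $[0,\delta]$ also has such extensions, $F^+$ from above and $F^-$ from below. Put

$$U=\frac{F^--F^+}{2\pi i}.$$

This function is holomorphic near $(0,0)$ and satisfies $\partial_zU+\partial_x^2U=0$.

Write the two initial branches as $\mu=\varphi_1(w)$ for $w\ge0$ and $\mu=\varphi_2(w)$ for $w\le0$. Let $\lambda$ be the image under $w$ of the restriction of $\sigma$ to them. By (A.5) and Stieltjes inversion,

$$U(\varphi_j(v),v)=0,\qquad \frac{d\lambda}{dv}=-(\partial_xU)(\varphi_j(v),v), \tag{A.6}$$

with $j=1$ for small $v>0$ and $j=2$ for small $v<0$.

Suppose $\varphi_1\ne\varphi_2$. Then $U$ is divisible by $(x-\varphi_1(z))(x-\varphi_2(z))$. Give $x$ weight one and $z$ weight two. The lowest-weight part of $U$ is divisible by $x^2$ and solves the same heat equation. But a solution $\sum_kx^kp_k(z)$ satisfies $(k+2)(k+1)p_{k+2}=-p_k'$, so it vanishes if $p_0=p_1=0$. Hence $U=0$, which contradicts (A.6) and full support.

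So $\varphi_1=\varphi_2$. By (A.6), a single analytic function is the density of $\lambda$ on both sides of zero.

*(d) The covariance curves share an arc.* Let $\Psi$ be the antiderivative of that density with $\Psi(0)=0$. For small $t>0$,

$$\nu((0,t])=\Psi(w(t)),\qquad \tilde\nu((0,t])=\Psi(\tilde w(t)).$$

So the nonconstant analytic germs $p=\Psi\circ w$ and $\tilde p=\Psi\circ\tilde w$ do not depend on $\xi$. The decreasing germ $h=w^{-1}\circ\tilde w$ satisfies $p\circ h=\tilde p$. Since $p$ is strictly monotone just to the left of zero, $h$ does not depend on $\xi$ either. Varying $\xi$ gives $\tilde C_t=C_{h(t)}$, contrary to (a).

Thus Case 4 cannot occur, and $\Gamma=\tilde\Gamma$.

For the last assertion we argue as in [11, Proposition 2.6]. The two curves have the same image, which settles the constant case. Otherwise $\Phi^{-1}\circ\tilde\Phi$ is an increasing homeomorphism of $[0,1]$. If $\nu=\tilde\nu$, it preserves a strictly increasing distribution function and is therefore the identity. □

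### A.5 Proof of Corollary 2.3

(a) By (2.2), $\tilde\Phi=\Phi$ holds exactly when $\tilde\theta-\theta\in\mathcal V_\theta$. Theorem 2.2 then gives the stated set. If $\dot m_0$ is cyclic, the means affinely span $\mathbb R^d$. This forces $B=0$ and $c=0$, and then $H=0$.

(b) Assume that $\dot m_0$ is cyclic. Theorem 2.2 gives $\tilde\Phi=\Phi\circ h$ for an increasing diffeomorphism $h$ of $[0,1]$. With $k=h'\circ h^{-1}$,

$$\tilde Am_t+\tilde b=k(t)\dot m_t,\qquad \tilde AC_t+C_t\tilde A^\top+\tilde D=k(t)\dot C_t .$$

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, and put $\lambda_0=0$. For almost every $A$, the differences $\lambda_j-\lambda_i$ with $i\ne j$ are nonzero and pairwise distinct. In eigencoordinates, row $i$ of the first equation places $k$ in the span of the functions $e^{(\lambda_j-\lambda_i)t}$, $0\le j\le d$. For $d\ge2$, rows one and two force $k$ to be constant.

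For $d=1$, assume also that $\dot C_0\ne0$. The two equations place $k$ in $\operatorname{span}(1,e^{-At})\cap\operatorname{span}(1,e^{-2At})$, so again $k$ is constant.

Thus $h$ is the identity. Part (a) gives $\tilde\theta=\theta$, and injectivity of $\Phi$ gives $\tilde\nu=\nu$. □

## B Proofs for Section 3

### B.1 From matched moments to testing bounds

The next lemma adapts the principle of [1, 9] to varying covariances.

**Lemma B.1.** *Let two systems have snapshots $\mathcal N(\varepsilon u_t,I+\varepsilon^2V_t)$ and $\mathcal N(\varepsilon\tilde u_t,I+\varepsilon^2\tilde V_t)$, with continuous coefficients independent of $\varepsilon$. Put*

$$\Lambda(\xi)=\int e^{u_t\cdot\xi+\xi^\top V_t\xi/2}\,\nu(dt).$$

*If $\Lambda-\tilde\Lambda$ vanishes at zero to order at least $n$, then $N_{\rm pool}\gtrsim\varepsilon^{-2n}$. If the order is exactly $n$, then $N_{\rm pool}\asymp\varepsilon^{-2n}$. If $\int|u-\tilde u|^2d\nu>0$, then $N_{\rm lab}\asymp\varepsilon^{-2}$.*

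*Proof.* Let $g_\varepsilon$ be the pooled density relative to $\gamma=\mathcal N(0,I)$. For small $\varepsilon_0$ and complex $|\varepsilon|\le\varepsilon_0$, each snapshot log-density relative to $\gamma$ is holomorphic in $\varepsilon$ and has modulus at most $1+|x|^2/16$. Hence $|g_\varepsilon|\le e^{1+|x|^2/16}$, and $g_\varepsilon\ge e^{-1-|x|^2/16}$ for real $\varepsilon$.

We have $\int e^{\xi\cdot x}g_\varepsilon\,d\gamma=e^{|\xi|^2/2}\Lambda(\varepsilon\xi)$. So the $\varepsilon$-Taylor coefficients of $g_\varepsilon-\tilde g_\varepsilon$ vanish below order $n$. Schwarz's lemma gives

$$\chi^2=\int\frac{(g_\varepsilon-\tilde g_\varepsilon)^2}{g_\varepsilon}\,d\gamma\lesssim\varepsilon^{2n}\int e^{3|x|^2/16}\,d\gamma\lesssim\varepsilon^{2n}.$$

The divergence for $N$ observations is $(1+\chi^2)^N-1$, which proves the lower bound.

If the order is exactly $n$, some Hermite polynomial of degree $n$ has bounded variance and means that differ by a nonzero multiple of $\varepsilon^n$. Chebyshev's inequality gives the upper bound.

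With labels, the statistic $X_T\cdot(u_T-\tilde u_T)$ has bounded variance and mean gap $\varepsilon\int|u-\tilde u|^2d\nu$. Conversely, the Kullback–Leibler divergence of one labelled observation is $O(\varepsilon^2)$. □

### B.2 Proof of Theorem 3.1

For small $\varepsilon$, both parameters lie in $\Theta_d$. Their snapshots have the form in Lemma B.1, with $V=0$ and

$$u_t=\int_0^te^{As}b\,ds,\qquad \tilde u_t=\int_0^te^{\tilde As}\tilde b\,ds,\qquad \tilde V_t=\int_0^te^{\tilde As}Se^{\tilde A^\top s}ds .$$

The linear maps $\tilde b\mapsto\mathbb E\tilde u_T$ and $S\mapsto\mathbb E\tilde V_T$ have eigenvalues of the form $(\mathbb Ee^{\lambda T}-1)/\lambda$ with $\operatorname{Re}\lambda<0$. These are nonzero because $|\mathbb Ee^{\lambda T}|<1$. We can therefore solve, in turn,

$$\mathbb E\tilde u_T=\mathbb Eu_T,\qquad \mathbb E\tilde V_T=\mathbb E\big[u_Tu_T^\top-\tilde u_T\tilde u_T^\top\big].$$

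Then $\Lambda-\tilde\Lambda$ vanishes to order at least three.

If $u=\tilde u$, then $A^nb=\tilde A^n\tilde b$ for all $n\ge0$, and cyclicity gives $A=\tilde A$. So $u\ne\tilde u$, and Lemma B.1 gives both bounds.

Now let $\nu$ be uniform. The cubic part of $\Lambda-\tilde\Lambda$ is analytic in $(A,\tilde A,b)$ on the connected set where both symmetric parts are negative definite. It suffices to find one point where it is nonzero.

Take $A=-I$, $b=e_1$ and $\tilde A=-\kappa I$. As $\kappa\to\infty$, $\tilde u_t$ and $\tilde V_t$ converge boundedly to constants for $t>0$. So the cubic part of $\log\tilde\Lambda$ tends to zero. The cubic part of $\log\Lambda$ is given by the third cumulant of $1-e^{-T}$. This cumulant is a nonzero rational polynomial evaluated at the transcendental number $e^{-1}$, so it is nonzero. □

### B.3 Proof of Theorem 3.2

Identify the plane with $\mathbb C$. At frequency $\omega$, the snapshots have covariance $I$ and means $\varepsilon e^{(-1\pm i\omega)t}$. The pooled moments through degree $k$ are determined by the numbers

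$$\int_0^1e^{-(p+q)t}e^{\pm i(p-q)\omega t}f(t)\,dt,\qquad p+q\le k.$$

These agree for the two signs if $f$ is orthogonal in $L^2[0,1]$ to

$$\mathcal W_k(\omega)=\operatorname{span}\{e^{-jt}\sin(n\omega t):1\le j,n\le k\}.$$

We construct $f$ inductively, starting from $f_0=1$. At stage $k$, fix a basis of the space $\mathcal U_k$ spanned by the constants and the spaces $\mathcal W_j(\omega_j)$ with $j<k$. Adjoin the displayed generators of $\mathcal W_k(\omega)$.

By the Riemann–Lebesgue lemma, the Gram matrix of this family converges as $\omega\to\infty$ to a block diagonal matrix. Its blocks are the Gram matrix of $\mathcal U_k$ and $k$ copies of $\big(\frac12\int_0^1e^{-(j+j')t}dt\big)_{j,j'}$. So the limit is positive definite. The inner products of $f_{k-1}$ with the new generators tend to zero.

For large $\omega$ there is therefore a unique $h_k\in\mathcal U_k+\mathcal W_k(\omega)$ with

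$$h_k\perp\mathcal U_k,\qquad f_{k-1}+h_k\perp\mathcal W_k(\omega),$$

and its coefficients tend to zero as $\omega\to\infty$. The basis functions are uniformly bounded, so we can choose $\omega_k$ with $\|h_k\|_\infty\le\eta2^{-k}$. Put $f_k=f_{k-1}+h_k$.

The uniform limit $f$ is continuous, has integral one and satisfies $|f-1|\le\eta$. It is orthogonal to every $\mathcal W_k(\omega_k)$. Lemma B.1 with $n=k+1$ completes the proof. □

### B.4 Proof of Proposition 3.4

The initial moment generating function is $(1+\eta|\xi|^2)e^{|\xi|^2/2}$. Take $A=H+N$, with $H\prec0$ symmetric and $N$ antisymmetric, and set $b=0$ and $D=-2H$. The snapshot generating function is then

$$(1+\eta\,\xi^\top Q_t\xi)\,e^{|\xi|^2/2},\qquad Q_t=e^{At}e^{A^\top t}. \tag{B.1}$$

Since $\dot Q_t=2e^{At}He^{A^\top t}\prec0$, the snapshot curve is nonrecurrent. The pooled law depends only on $\bar Q=\int_0^1Q_t\,dt$.

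Fix a diagonal $H_0\prec0$ with distinct diagonal entries. At $(H,N)=(H_0,0)$, the derivative of $\bar Q$ in $H$ multiplies each entry by a divided difference of $h\mapsto\int_0^1e^{2ht}dt$. These divided differences are positive. The implicit function theorem gives a function $H(N)$, for small $N$, along which $\bar Q$ is constant. The matrix $H(N)$ remains negative definite with simple spectrum. This defines the submanifold.

Suppose that some $\tilde\theta\in\Theta_d$ has the same snapshots as a point $\theta$ of this submanifold. Let $Y\in\mathfrak g$ correspond to $\tilde\theta-\theta=(B,c,D_1)$. Then $Y$ annihilates (B.1), so

$$2\eta\,\xi^\top BQ_t\xi+r(\xi)\,(1+\eta\,\xi^\top Q_t\xi)=0,\qquad r(\xi)=c\cdot\xi+\xi^\top(B+\tfrac12D_1)\xi .$$

If $r\ne0$, the second term has degree at least three, which is impossible. So $r=0$ and $BQ_t+Q_tB^\top=0$ for all $t$.

At $t=0$ this says that $B$ is antisymmetric. Differentiating at $t=0$ gives $BH=HB$. As $H$ is symmetric with simple spectrum, $B$ is also symmetric, so $B=0$. Finally, $r=0$ gives $c=0$ and $D_1=0$. □
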